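\documentclass[aps,pra,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\M}{\mathcal M}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\PP}{\mathsf{PP}}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Locating a Local Optimum of Level-Two QAOA for Weighted MaxCut Is PP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Training a variational quantum algorithm is $\mathsf{NP}$-hard even when a local optimum suffices. That result uses purpose-built objectives with many parameters, and leaves open where hardness begins for the algorithms used in practice. We answer this question for the quantum approximate optimization algorithm (QAOA) on MaxCut with polynomially bounded positive integer weights. At level one, optimal angles can be computed in polynomial time. We prove that at level two, where there are only four angles, it is $\PP$-hard to find a point within a small absolute constant distance of any local optimum. A counting oracle suffices to find a global optimum, so local and global training at level two are both polynomial-time Turing equivalent to $\#\mathsf P$. The hardness concerns the location of the optima, not the approximation of their value. Our instances are disconnected graphs of unbounded degree in which every local optimum lies at an end of a valley of constant length. The valleys are flat to exponential precision, and a counting problem decides which way they slope.
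\end{abstract}

\maketitle

\section{Introduction}

A variational quantum algorithm is only as efficient as the search for its parameters~\cite{cerezo}. Bittel and Kliesch proved that finding globally optimal parameters is $\mathsf{NP}$-hard~\cite{bittel}. Building on work of Ahmadi and Zhang~\cite{ahmadi}, Koh, Mundo, Sakos and Varvitsiotis recently showed that it is $\mathsf{NP}$-hard even to come near a \emph{local} minimizer~\cite{koh}, and the distance in their result has since been enlarged~\cite{senge}. Their hard objectives have one parameter for each vertex of a graph. They contrast these with the first level of the quantum approximate optimization algorithm (QAOA)~\cite{farhi}, which can be tuned efficiently~\cite{vijendran}, and ask where the boundary lies.

The first case beyond their tractable example is the second level of QAOA. For MaxCut, \emph{evaluating} the level-two objective to exponential precision is $\mathsf{NP}$-hard~\cite{wangchen}, and Hadfield has shown that exact evaluation is $\#\mathsf P$-hard~\cite{hadfield}. These results do not imply that training is hard, because an exponentially small change in the objective normally moves its minimizers by an exponentially small amount. The hardness results for QAOA in Ref.~\cite{bittel} use specially designed Hamiltonians and do not apply either. There is also a reason to expect training to be easy. With only four angles, a quantum computer can survey the entire landscape on a fine grid.

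We prove that the boundary nevertheless lies between levels one and two. For the standard level-two QAOA on MaxCut with polynomially bounded positive integer weights, coming within a fixed small distance of any local optimum is $\PP$-hard. A matching upper bound shows that the problem is equivalent to exact counting. To our knowledge, this is the first hardness result for locating the optimal angles of the standard QAOA at a fixed level, whether locally or globally. It also places local training above $\mathsf{NP}$: by Toda's theorem~\cite{toda}, an efficient classical or quantum algorithm for it would solve the whole polynomial hierarchy. The result does not conflict with grid search, which approximates the optimal value but need not end near an optimizer.

As in Refs.~\cite{ahmadi,koh}, we separate the local minimizers of yes-instances from those of no-instances. Four angles of constant accuracy cannot store a witness, so the mechanism has to be different. We first construct an idealized landscape, a nonnegative real combination of single edges and a four-cycle, all of whose local minimizers lie in exactly flat valleys. We then design a graph whose objective near these valleys is an exponentially small multiple of a signed solution count. This graph is used twice. With known counts, it corrects the error made in rounding the real multiplicities to integers. With unknown counts, it tilts the valleys.

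\section{Main result}

A \emph{graph} will always have positive integer edge weights $w_{uv}$, written in unary. Put $C=\sum_{\{u,v\}}w_{uv}Z_uZ_v$ and $B=\sum_vX_v$, so that minimizing $C$ maximizes the cut. The level-$p$ QAOA objective is the expectation of $C$ in the state
\begin{equation}
e^{-\ii\beta_pB}e^{-\ii\gamma_pC}\cdots e^{-\ii\beta_1B}e^{-\ii\gamma_1C}\,|{+}\cdots{+}\rangle .
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $\varepsilon_0>0$ for which the following task is $\PP$-hard: given a graph with positive integer weights written in unary, find a point of $[0,2\pi]^4$ within $\ell_\infty$-distance $\varepsilon_0$ of some local minimizer of its level-two QAOA objective. The reduction makes one query and reads only the angle $\gamma_2$.
\end{theorem}

The matching upper bound is elementary, and its level-one case is essentially known~\cite{wanghadfield,vijendran}.

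\begin{proposition}\label{prop:upper}
For fixed $p$ and unary weights, a point within distance $\varepsilon$ of a global minimizer can be computed with a $\#\mathsf P$ oracle in time polynomial in the input size and $\log(1/\varepsilon)$. For $p=1$ no oracle is needed.
\end{proposition}

Since $\mathsf P^{\PP}=\mathsf P^{\#\mathsf P}$, the task in Theorem~\ref{thm:main} is polynomial-time Turing equivalent to $\#\mathsf P$, and so is its global version.

We write $F_G$ for the level-two objective of $G$ and use the coordinates
\begin{equation}
x=(a,b,c,d)=(2\gamma_1,4\beta_1,2\gamma_2,4\beta_2),\qquad y=(a,b,d).
\end{equation}
The function $F_G$ is $2\pi$-periodic in each coordinate, satisfies $F_G(-x)=F_G(x)$, and is additive over disjoint unions. It is a trigonometric polynomial whose degree is at most a constant times the largest total weight of a component. We call a critical point \emph{stable} if its Hessian is positive semidefinite. Every local minimizer is stable. If a function has no stable point in a compact set, neither does any function sufficiently close to it in the $C^2$ norm.

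Let $f_h$ be the objective of a single edge of weight $h$, and $F_\square$ that of the four-cycle with unit weights. For a positive integer $q$, call $x$ \emph{$q$-admissible} if
\begin{equation}\label{eq:adm}
\sin ja\,\sin jc\neq0\quad(1\le j\le5),\qquad
\sin b\,\sin d\,\sin qc\ne0,\qquad
|\cos qa|+|\sin qc|<\tfrac14 .
\end{equation}
The proof of Theorem~\ref{thm:main} rests on the following idealized landscape.

\begin{proposition}\label{prop:valley}
There are an integer $q$, $q$-admissible points $x_1,\dots,x_m$ with distinct values of $\cos c_i$, and analytic curves $\Gamma_i$ through $x_i$, parameterized by $c$, with the following property. For any neighborhoods $U_i$ of $x_i$, there are closed intervals $I_i$ of positive length containing $c_i$ and a function
\begin{equation}
F_*=\mu_0F_\square+\sum_{h\ge1}\mu_hf_h
\end{equation}
such that:
\begin{enumerate}
\item The $\mu_h$ are nonnegative, are $O(e^{-\theta\sqrt h})$ for some $\theta>0$, and can be computed to $K$ bits in time polynomial in $h$ and $K$.
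\item The stable points of $F_*$ are exactly the arcs $\Gamma_i(I_i)\subset\operatorname{int}U_i$ and their negatives.
\item These arcs consist of local minimizers, have neighborhoods containing no other critical points, and satisfy $\nabla_y^2F_*\succ0$.
\end{enumerate}
\end{proposition}

We need explicit formulas for the two building blocks. An edge of weight $h$ acts as one spin that starts at the Bloch vector $(1,0,0)$. The cost layers rotate it about the third axis by $ha$ and $hc$, and the mixers rotate it about the first axis by $b$ and $d$. Put $s=c+a$ and $r=c-a$. For $g(z)=\sum_h\mu_hh\sin hz$, this gives
\begin{gather}
\sum_{h\ge1}\mu_hf_h=f[g]:=A_s\,g(s)+A_r\,g(r)+A_a\,g(a),\label{eq:ridge}\\
A_s=\tfrac12(1+\cos b)\sin d,\qquad A_r=\tfrac12(1-\cos b)\sin d,\qquad A_a=\sin b\cos d.\nonumber
\end{gather}
We call $s,r,a$ the \emph{ridge angles} of $x$. By the Jordan--Wigner transformation~\cite{wanghadfield}, the four-cycle acts as two such spins. Their cost axes are $(\pm1,0,1)/\sqrt2$, their cost angles are $2a$ and $2c$, and each contributes twice its final component along its cost axis. Multiplying out the rotations yields $F_\square=f_2+R$, where
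\begin{equation}\label{eq:R}
R=4\sin a\sin c\,\bigl[\sin(a+c)\sin b\,(1-\cos d)+\sin a\cos c\sin d\,(1-\cos b)\bigr].
\end{equation}

The first step confines the stable points to a surface. Write $f_1=v_2\sin d+v_3\cos d$, where
\begin{equation}
v_1=\cos a\cos c-\sin a\sin c\cos b,\quad
v_2=\cos a\sin c+\sin a\cos c\cos b,\quad
v_3=\sin a\sin b
\end{equation}
are the components of a unit vector.

\begin{lemma}\label{lem:edge}
The stable points of $f_1$ form the compact smooth surface
$\M=\{v_1=0,\ \sin d=-v_2,\ \cos d=-v_3\}$.
On $\M$ we have $f_1=-1$, and the Hessian is positive definite in the normal directions.
\end{lemma}

\begin{proof}
If $v_1=\pm1$, then $\partial_cf_1=v_1\sin d$, so a critical point has $\sin d=0$. There $\partial_d^2f_1=0$ and $\partial_c\partial_df_1\neq0$, so it is not stable. Otherwise $f_1=-\sqrt{1-v_1^2}\cos(d-\varphi)$ locally, with $\varphi$ a smooth function of $a,b,c$. A stable point then has $d=\varphi$ and is stable for $v_1^2$. Since $\partial_a^2v_1=-v_1$, this forces $v_1=0$.

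It remains to check that $\nabla v_1\ne0$ when $v_1=0$. If $\partial_cv_1=-v_2$ and $\partial_bv_1=v_3\sin c$ both vanish, then $v_3=\pm1$ and $\sin c=0$, and hence $\partial_av_1=\pm1$.
\end{proof}

Let $\M^\circ$ be the part of $\M$ where $\sin a\sin b\sin c\sin d\ne0$. There $(a,c)$ are local coordinates, because
\begin{equation}\label{eq:M}
\cos b=\cot a\cot c,\qquad \sin d=-\cos a/\sin c,\qquad \cos d=-\sin a\sin b .
\end{equation}
The coefficients $A_s,A_r,A_a$ do not vanish on $\M^\circ$. The complement of $\M^\circ$ contains the level-one optima padded with a trivial layer. These are easy to find, so we must make sure that they are never local minimizers. Such padded points are known to be saddles under a nondegeneracy assumption~\cite{sack}. The next lemma supplies the nondegeneracy we need.

\begin{lemma}\label{lem:morse}
There are an integer $q$ and a finite sum $P=\lambda_0F_\square+\sum_h\lambda_hf_h$, with nonnegative rational coefficients, such that all critical points of $P|_\M$ are nondegenerate. Its local minimizers $\pm x_1,\dots,\pm x_m$ lie in $\M^\circ$ and are $q$-admissible. At each $x_i$, the four numbers $\cos s,\cos r,\cos a,\cos c$ are distinct, differ from $\pm1$, and differ from all four such numbers at every critical point other than $\pm x_i$.
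\end{lemma}

\begin{proof}
All functions in this proof are restricted to $\M$.

\emph{Step 1: the complement of $\M^\circ$.} This set is a finite union of curves, and $f_2$ vanishes on all of them. Equation~\eqref{eq:R} gives the following values. In the last four rows we assume $\sin a\sin c\ne0$, and in the two rows with $\sin c=0$ we put $t=b\sin a$.
\begin{equation*}
\begin{array}{l|l|l}
\text{curve}&\text{coordinates}&\text{values on the curve}\\ \hline
\sin a=0&(a,b)&R/\sin a=\pm4\sin b\\
c=0&(b,c)&R/\sin c=\pm4(1+\sin t-\cos t)\\
c=\pi&(b,c)&R/\sin c=\pm4(1+\sin t-\cos t)(\sin t+\cos t)\\
b=0&(a,b)&R/\sin b=\pm4\sin a\sin c\\
d=0&(a,c)&R/\sin d=4\sin c\cos c\\
b=\pi&(a,b)&R=\pm8\sin^3a\cos a,\quad\partial_bR=-\sin4a\\
d=\pi&(a,c)&R=\pm4\sin2c,\quad\partial_aR=\pm4(\cos c-2\sin^2c)
\end{array}
\end{equation*}
In the first five rows, $R$ vanishes on the curve and its transverse derivative has only simple zeros. By Sard's theorem the same holds for $R+\lambda f_2$, for almost every $\lambda$. At such a zero, the Hessian has a vanishing tangential entry and a nonzero mixed entry, so its determinant is negative. In the last two rows, the tangential derivative vanishes only where $\tan^2a=3$ and $\cos2c=0$, respectively. The transverse derivative of $R+\lambda f_2$ is nonzero at these points for all but finitely many $\lambda$.

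Fix a suitable $\lambda>1$. Every critical point of $F_\square+(\lambda-1)f_2$ in the compact set $\M\setminus\M^\circ$ is then a nondegenerate saddle, and this property survives small $C^2$ perturbations. The table also shows that the critical points of $R$ in this set have coordinates in $\pi\mathbb Q$.

\emph{Step 2: single critical points.} Perturb the function of Step~1 slightly to $P=\lambda_0F_\square+\sum_{h=1}^{12}\lambda_hf_h$, with positive coefficients that are algebraically independent over $\mathbb Q$. For a finite set $X\subset\M$, let $\operatorname{td}X$ be the transcendence degree of the field generated by the numbers $e^{\ii a},e^{\ii b},e^{\ii c},e^{\ii d}$ at the points of $X$. Let $\rk X$ be the rank of the linear map from the coefficients to the differentials of $P$ at these points. If the points are critical, the coefficients satisfy $\rk X$ independent linear equations over the algebraic closure of that field. Hence
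\begin{equation}\label{eq:td}
\rk X\le\operatorname{td}X .
\end{equation}

Suppose $|X|\le2$. Call a ridge angle $\ell$ of $x\in X\cap\M^\circ$ \emph{private} if its cosine differs from those of all the other ridge angles $z_j$ of points of $X$. Take $g(z)=\sin z\prod_j(\cos z-\cos z_j)^2$, multiplied by $\cos z-\cos\ell$ if $\sin\ell\ne0$. This has degree at most $12$. By Eq.~\eqref{eq:ridge}, the differential of $f[g]$ is a nonzero multiple of $\mathrm d\ell$ at $x$ and is zero at the other point. Any two of $\mathrm ds,\mathrm dr,\mathrm da$ are independent. Moreover, Eqs.~\eqref{eq:R} and~\eqref{eq:M} give
\begin{equation}\label{eq:xi}
R=R_0+4\xi\sin s,\qquad \xi=\sin a\sin b\sin c,\qquad \xi^2=-\cos s\cos r,
\end{equation}
where $R_0$ is a rational function of $e^{\ii a}$ and $e^{\ii c}$.

Let $x\in\M^\circ$ be critical. If $c\not\equiv\pm2a$, all three ridge angles are private and $\rk\{x\}=2$. Suppose $c\equiv2a$. Then $s$ is private, so $\operatorname{td}\{x\}=1$ by Eq.~\eqref{eq:td}. Now $\xi^2=-\cos3a\cos a$ is not the square of a rational function of $e^{\ii a}$. In the coordinates $(s,r)$, the coefficient of $\xi$ in $\partial_rR$ is $-2\sin s\tan r\neq0$. Therefore $\partial_rR\ne0$ and $\rk\{x\}=2$, contradicting Eq.~\eqref{eq:td}. The case $c\equiv-2a$ is excluded in the same way, using the private angle $r$ and the coefficient $4\cos s-2\sin s\tan s$ of $\xi$ in $\partial_sR$.

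Thus $\rk\{x\}=\operatorname{td}\{x\}=2$ at every critical point in $\M^\circ$. In particular, $e^{\ii a}$ and $e^{\ii c}$ are algebraically independent there, so the four cosines are distinct and differ from $\pm1$. By parametric transversality, almost every choice of coefficients also makes these critical points nondegenerate. We fix such a choice.

\emph{Step 3: pairs.} Let $x\in\M^\circ$ and $x'\ne\pm x$ be critical, and put $t'=\operatorname{td}\{x'\}$. Then $\rk\{x'\}=t'$. For $x'\notin\M^\circ$ this holds because $t'\le1$ and, by Step~1, $\mathrm dR(x')\ne0$ when $t'=1$.

Suppose that one of the four cosines at $x$ equals one of the four at $x'$, and let $X=\{x,x'\}$. If $x$ has at least two private ridge angles, then $\rk X\ge t'+2$ while $\operatorname{td}X\le t'+1$. If it has exactly one, then $\rk X\ge t'+1$ while $\operatorname{td}X=t'$. Both cases contradict Eq.~\eqref{eq:td}.

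If it has none, the ridge angles of $x'$ are a signed permutation of those of $x$. The only integer relations among the latter, modulo $2\pi$, are multiples of $s-r-2a=0$. After replacing $x'$ by $-x'$ if necessary, we get $x'=\omega(x)$, where $\omega$ is one of the three nontrivial maps $(a,c,\xi)\mapsto(a,\pm c,\pm\xi)$. By Eqs.~\eqref{eq:ridge} and~\eqref{eq:M}, every $f_h$ is invariant under $\omega$. Hence $x$ is critical for $R\circ\omega-R$. By Eq.~\eqref{eq:xi}, this is a rational function plus a nonzero rational multiple of the irrational function $\xi$, so it is not constant. Its differential cannot vanish at a point of transcendence degree two, which is a contradiction.

\emph{Step 4: admissibility.} Everything asserted in the lemma that we have proved so far survives small perturbations. Add a small positive combination of further $f_h$. When enough weights are included, private ridge angles allow arbitrary changes of the gradients at $x_1,\dots,x_m$. The map from the added coefficients to $(a_i,c_i)_{i\le m}$ is then a submersion. We may therefore make these $2m$ numbers and $\pi$ linearly independent over $\mathbb Q$. Kronecker's theorem gives one $q$ with $qa_i$ close to $\pi/2$ and $qc_i$ close to $0$, modulo $2\pi$, for all $i$. This proves Eq.~\eqref{eq:adm}. All the conclusions are open conditions, so the coefficients can be made rational.
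\end{proof}

We now flatten each of these minima into an arc.

\begin{proof}[Proof of Proposition~\ref{prop:valley}]
Fix a small tubular neighborhood $\mathcal N$ of $\M$, and let $F_0=f_1+\epsilon P$ with $\epsilon>0$ small and rational. By Lemma~\ref{lem:edge} and the implicit function theorem, the critical points of $F_0$ in $\mathcal N$ are nondegenerate and lie within $O(\epsilon)$ of those of $P|_\M$, with the same indices. We keep the names $\pm x_i$ for the minimizers. They remain $q$-admissible, and the cosines in Lemma~\ref{lem:morse} remain separated. There is also an $\eta>0$, independent of $\epsilon$, such that no function within $C^2$ distance $\eta$ of $f_1$ has a stable point outside $\mathcal N$.

\emph{The curves.} Let $\mathsf H_i$ be the Hessian of $F_0$ at $x_i$. Since $\mathrm ds+\mathrm dr=2\,\mathrm dc$, we can choose $\ell\in\{s,r\}$ so that $\mathsf H_i^{-1}\mathrm d\ell$ has a nonzero $c$-component. Put $\ell_i=\ell(x_i)$ and $t=\ell-\ell_i$. By the Morse lemma with a parameter, there are analytic coordinates $(t,z)\in\mathbb R\times\mathbb R^3$ centered at $x_i$ in which
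\begin{equation}
F_0-F_0(x_i)=|A_\ell|\,\bigl(u_i(t)+|z|^2\bigr),\qquad u_i(0)=u_i'(0)=0,\quad u_i''(0)>0 .
\end{equation}
Let $\Gamma_i$ be the curve $z=0$. Its tangent at $x_i$ is $\mathsf H_i^{-1}\mathrm d\ell$, so it can be parameterized by $c$. Since $\mathrm d\ell$ does not vanish on the tangent plane of $\M$, where $\mathsf H_i=O(\epsilon)$, we have $u_i''(0)=O(\epsilon)$.

\emph{Flattening.} Let $\chi_0$ be the usual even cutoff built from $e^{-1/t}$. It equals $1$ exactly on $[-1,1]$, vanishes outside $[-2,2]$, is nonincreasing in $|t|$, and is of Gevrey class two. For a large integer $T$, put
\begin{equation}
\chi(t)=\frac1T\sum_{j=T+1}^{2T}\chi_0(2^jt).
\end{equation}
Let $g_1$ be the odd $2\pi$-periodic function supported near the points $\pm\ell_i$ with
$g_1(\ell_i+t)=-\operatorname{sgn}(A_\ell(x_i))\,\chi(t)u_i(t)$.
For large $T$ its $C^2$ norm is $O(\epsilon)$, and its $C^1$ norm tends to zero as $T\to\infty$.

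The sine coefficients of $g_1$ may be negative, so $f[g_1]$ need not be a nonnegative combination of edges. Spreading $\chi$ over many scales makes this cheap to repair. The function $\chi_0(2^jt)u_i(t)$ has $L^1$ norm $O(2^{-3j})$, and its fourth derivative has $L^1$ norm $O(2^j)$. Its Fourier coefficients are therefore $O(\min\{2^{-3j},2^jh^{-4}\})$. Summing over $j$ shows that the sine coefficients of $g_1$ are $O(T^{-1}h^{-3})$. They also decay exponentially in $\sqrt h$. Hence they are at most $C_1T^{-1}h^{-3}e^{-\theta\sqrt h}$ in absolute value, with $C_1$ independent of $T$ and with $\theta>0$ small depending on $T$.

Let $\chi_1$ be the periodized self-convolution of a narrow rescaling of $\chi_0$, whose support avoids the ridge angles of all the $x_i$. Its Fourier coefficients are nonnegative, and its mean $\bar\chi_1$ is positive. Define
\begin{equation}
g_2(z)=-\frac{C_1}{T\bar\chi_1}\,\frac{\mathrm d}{\mathrm dz}\Bigl[\chi_1(z)\sum_{h\ge1}h^{-4}e^{-\theta\sqrt h}\cos hz\Bigr].
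\end{equation}
Its sine coefficients are at least $C_1T^{-1}h^{-3}e^{-\theta\sqrt h}$, and they decay exponentially in $\sqrt h$. Its $C^2$ norm is $O(1/T)$ uniformly in $\theta$. This follows by Abel summation, because the partial sums of $\sum_hh^{-1}\sin hz$ are uniformly bounded.

Set $F_*=F_0+f[g_1+g_2]$. Its coefficients are nonnegative and decay as required. They are computable in polynomial time, since $u_i$ can be evaluated by Newton's method and the Fourier coefficients of a Gevrey function can be obtained from equally spaced samples. This proves the first claim.

\emph{The stable points.} Fix $\epsilon$ so small that $\|F_*-f_1\|_{C^2}<\eta$ for all large $T$. Then there are no stable points outside $\mathcal N$. Inside $\mathcal N$, critical points of $F_*$ approach those of $F_0$ as $T\to\infty$. Near a critical point of $F_0$ that is not a minimizer, $f[g_1]$ vanishes by the separation of the cosines, and $f[g_2]$ is $O(1/T)$ in $C^2$. No stable point appears there.

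In a neighborhood of $x_i$ that does not depend on $T$,
\begin{equation}\label{eq:normal}
F_*-F_0(x_i)=|A_\ell|\,\bigl((1-\chi(t))u_i(t)+|z|^2\bigr).
\end{equation}
Let $\mathcal D=t\partial_t+z\cdot\nabla_z$. We have $t\chi'\le0$, and on a small enough fixed neighborhood also $tu_i'\ge u_i$ and $\mathcal D\log|A_\ell|\ge-\frac12$. Thus $\mathcal DF_*\ge\frac12(F_*-F_0(x_i))\ge0$. The critical points there are exactly the zeros of Eq.~\eqref{eq:normal}, which form the arc $z=0$, $|t|\le2^{-2T}$. On this arc the Hessian is positive semidefinite and its kernel is the tangent line, so $\nabla^2_yF_*\succ0$. For large $T$ the arc lies in the interior of $U_i$.
\end{proof}

\section{Reduction to QAOA training}

We first fix the remaining constants. Put $\rho=\cos2\beta_1$ and $\sigma=\sin2\beta_1$, so that $\sigma^2=(1-\cos b)/2$. For a positive even integer $L$, define
\begin{equation}
\kappa=2(\sigma/2)^6\sin a\sin d,\quad
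\nu=(\sigma/2)^4,\quad
\psi=\sin^3c\,\sin^22c,\quad
\vartheta=\sin^4c\,\cos^2c\,\cos^Lqc .
\end{equation}
None of these vanishes at an admissible point. Let $\tau_i=(\nu\vartheta)(x_i)$, so that $0<\tau_i<2^{-6}$. Since $|\cos qc_i|>0.96$ and $\tan qc_i\ne0$, we can fix $L$ so large that, for every $i$,
\begin{equation}\label{eq:L}
2\cdot4^{-L}\le\tau_i^3,\qquad
(\log\vartheta)'\cdot\frac{\mathrm d}{\mathrm dc}\log(\nu\vartheta)(\Gamma_i(c))>0\quad\text{at }c=c_i .
\end{equation}
Choose small closed boxes $U_i$ around the $x_i$ with the following properties. All their points are $q$-admissible. On $U_i$, each of $\nu$ and $\vartheta$ is within a factor $2^{1/20}$ of its value at $x_i$, and the second inequality in Eq.~\eqref{eq:L} holds along $\Gamma_i$. Finally, the $c$-ranges of the $2m$ boxes $\pm U_i$ are disjoint modulo $2\pi$. Fix $F_*$ and $I_i$ as in Proposition~\ref{prop:valley}.

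By the implicit function theorem, each arc $\Gamma_i(I_i)$ extends to a smooth curve on which $\nabla_yF_*=0$, over a closed interval $J_i$ containing $I_i$ in its interior. We take $J_i$ short enough that the second inequality in Eq.~\eqref{eq:L} holds along this extension. Around the curve we take a \emph{tube} inside $\operatorname{int}U_i$ whose cross-sections at fixed $c$ are small balls on which $\nabla_y^2F_*\succ0$.

If $F/N$ is close to $F_*$ in $C^2$, then $F$ has a unique minimizer $y_F(c)$ in each cross-section, and it is interior. Put $V_F(c)=F(c,y_F(c))$. Critical points of $F$ in the tube correspond to zeros of $V_F'$. By Proposition~\ref{prop:valley},
\begin{equation}\label{eq:walls}
V_{F_*}'<0\text{ to the left of }I_i,\qquad V_{F_*}'=0\text{ on }I_i,\qquad V_{F_*}'>0\text{ to the right of }I_i .
\end{equation}
Strong convexity in $y$ also gives
\begin{equation}\label{eq:pert}
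V_{F+S}(c)=V_F(c)+S(c,y_F(c))+O\Bigl(N^{-1}\sup_{U_i}|\nabla S|^2\Bigr).
\end{equation}

A \emph{counting system} consists of $n$ Boolean variables and at most $n$ equations. Each equation has the form $\mathsf y=0$ or $\mathsf y_1+\mathsf y_2=2\mathsf y_3+\mathsf y_4$, in literals of distinct variables. The second form says that $\mathsf y_3$ is the AND and $\mathsf y_4$ the XOR of $\mathsf y_1$ and $\mathsf y_2$. Hence any Boolean circuit can be converted into a counting system with as many solutions as the circuit has satisfying inputs.

From now on $K$ is a large precision parameter, and $\poly$ denotes a polynomial in $K$. The next lemma encodes a count in a graph. It uses collective dephasing to enforce linear equations, in the spirit of decoherence-free subspaces~\cite{zanardi}.

\begin{lemma}\label{lem:gadget}
Given a counting system with $n\le K$ variables and $M$ solutions, an integer $h\ge0$ in unary, and a sign, we can construct in polynomial time a graph $G$ of total weight $W\le h+\poly$ such that, on every $U_i$,
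\begin{equation}\label{eq:gadget}
F_G=\pm M\kappa\nu^n\,\partial_c\bigl[\psi\vartheta^n\cos hc\bigr]+O(W\tau_i^{3n}).
\end{equation}
If $M$ is known, $F_G$ can be evaluated on $U_i$ to within $W2^{-\Omega(K^2)}$ in polynomial time.
\end{lemma}

\begin{proof}
\emph{Linear equations.} We translate the system into homogeneous equations for unknowns in $\{0,\pm1\}$. Introduce a reference unknown $\mathsf z$. For each Boolean variable introduce $\mathsf y,\mathsf y',\mathsf t$, with $2\mathsf y-\mathsf t=\mathsf z$ and $\mathsf y+\mathsf y'=\mathsf z$. Impose the equations of the system, with $\mathsf y'$ as the negated literal. Give each unknown so far a twin, constrained to be its negative. Finally add $\mathsf p_1,\mathsf p_2,\mathsf p_3$, with $\mathsf p_1+\mathsf p_3=\mathsf p_2+\mathsf p_3=0$ and $\mathsf p_3=\pm\mathsf z$ according to the given sign. Using twins, each equation can be written with coefficients in $\{1,2\}$ whose sum is at most $5$.

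The solutions are $0$ and $M$ pairs $\pm k$. In a nonzero solution, the six unknowns belonging to a Boolean variable take each of the values $0,1,-1$ twice, and the other five unknowns are nonzero.

\emph{The graph.} There is a hub $o$ and one vertex for each unknown. Each unknown is joined to the hub, with weight $2$ for $\mathsf z$ and $\mathsf p_3$ and weight $1$ otherwise. Let $D$ be a prime between $K^2$ and $2K^2$. For each equation add $D$ \emph{checks}, each joined to the unknowns of that equation with the coefficients as weights. Join $Ln$ \emph{suppressors} to the hub with weight $q$. If $h>0$, join one more vertex to the hub with weight $h$.

Identify each vertex other than the hub and the unknowns with one vertex, the root, of its own copy of a $D$-regular unit-weight graph of girth at least six. The incidence graph of points and nonvertical lines in $\mathbb F_D^2$ will do. Call all vertices of these copies \emph{bath} vertices. The resulting graph has no triangles.

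\emph{A path sum.} We use a standard expansion (compare Ref.~\cite{basso}). Fix an edge $e=\{u,v\}$ and evolve $Z_uZ_v$ backward through the circuit. Before each cost layer, split the operator on each qubit into its diagonal, $|0\rangle\langle1|$ and $|1\rangle\langle0|$ parts, labeled $0,1,-1$. Let $l$ be the vector of labels at the second cost layer and $k$ that at the first. Then $l$ is supported on $e$. Put
\begin{equation}
\alpha_j=a\sum_{j'}w_{jj'}k_{j'},\qquad \zeta_j=c\sum_{j'}w_{jj'}l_{j'} .
\end{equation}
The two cost layers multiply a diagonal part on qubit $j$ by $e^{\ii\zeta_jZ}$ and $e^{\ii\alpha_jZ}$, respectively, and leave the other parts unchanged. Hence $\langle Z_uZ_v\rangle=\sum_{l,k}\prod_jm_j$, where for $j\notin e$
\begin{equation}\label{eq:factor}
m_j=\begin{cases}\cos\zeta_j\cos\alpha_j-\rho\sin\zeta_j\sin\alpha_j,&k_j=0,\\[2pt] k_j(\sigma/2)\sin\zeta_j,&k_j\ne0.\end{cases}
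\end{equation}
For $j\in e$ with $l_j=0$, the factor is obtained by applying $-\ii\cos2\beta_2\,\partial_{\zeta_j}$ to Eq.~\eqref{eq:factor}. For $j\in e$ with $l_j\ne0$,
\begin{equation}\label{eq:factor2}
m_j=-\ii\sin2\beta_2\times\begin{cases}(\sigma/2)\sin\alpha_j,&k_j=0,\\[2pt] (l_j+\rho k_j)/4,&k_j\ne0.\end{cases}
\end{equation}
All factors have modulus at most one. A term vanishes unless $k$ is supported on the set $\bar e$ consisting of $u$, $v$ and their neighbors.

\emph{Negligible terms.} On the boxes $U_i$, the numbers $\frac12$, $(1-\sigma^2\sin^2c)^{1/2}$ and $|\cos ja|$ for $1\le j\le5$ are bounded by a constant $\lambda<1$. We discard four kinds of terms in turn.
\begin{enumerate}
\item Suppose $k$ is nonzero on $t\ge1$ bath vertices outside $e$. By the girth condition, each has at least $D-1$ neighbors in its copy that lie outside $\bar e$ and have no other neighbor in $\bar e$. Each such neighbor contributes $\cos a$. There are at most $2^{O(n)}\poly^t$ of these terms, each of modulus at most $\lambda^{t(D-1)}$. Only $2^{O(n)}$ other terms remain.
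\item Suppose $l_j\ne0$ for some $j\ne o$. Then at least $D-1$ neighbors of $j$ outside $e$ have $\zeta=\pm c$. Each contributes at most $\lambda$ in modulus, whatever its values of $k$ and $\alpha$.
\item Suppose $k$ is nonzero on a bath vertex in $e$. Then at least $D-2$ of its neighbors contribute $\cos a$.
\item Suppose $k$ violates an equation. Then at least $D-1$ checks contribute $\cos ja$ with $1\le j\le5$.
\end{enumerate}
Together, these terms contribute at most $W2^{-\Omega(K^2)}$ to $F_G$.

\emph{Surviving terms.} Now $l$ is supported on the hub, $k$ vanishes on the bath, and $k$ solves the equations. If $l=0$, then $k$ is supported on $e$ and so vanishes on the unknowns. If $l_o\ne0$, then $e$ contains the hub. In that case the weighted sum over $e$ turns the derivatives $\partial_{\zeta_j}$ into the single derivative $l_o\partial_c$. The result depends on a solution only through its value of $\mathsf z$. So the surviving terms can be summed in polynomial time when $M$ is known.

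If $k_o\ne0$, each suppressor outside $e$ contributes at most $|\cos qa|+|\sin qc|<\frac14$ in modulus. These terms add up to $O(W2^n4^{-Ln})$, which is $O(W\tau_i^{3n})$ by Eq.~\eqref{eq:L}. If $k=0$, the term vanishes. What remains are the terms with $k_o=0$, $l_o=\pm1$ and one of the $2M$ nonzero solutions. For these, $\alpha_o=a\mathsf z$, and the product of the $4n+5$ nonzero entries of $k$ is $-\mathsf p_3$. By Eqs.~\eqref{eq:factor} and~\eqref{eq:factor2}, each of these $4M$ choices contributes
\begin{equation}
\mathsf z\,\mathsf p_3\,\sin2\beta_2\cos2\beta_2\,(\sigma/2)^{4n+6}\sin a\;\partial_c\bigl[\psi\vartheta^n\cos hc\bigr].
\end{equation}
Their sum is the main term of Eq.~\eqref{eq:gadget}.
\end{proof}

Rounding the coefficients of $NF_*$ to integers causes errors far larger than the signal in Eq.~\eqref{eq:gadget}. To remove them we use three standard analytic facts.

\begin{lemma}\label{lem:analysis}
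Let $0<\eta\le1$ and $0<\delta\le\frac12$.
\begin{enumerate}
\item[(i)] If a function on a fixed box is bounded by $Q\eta$ and its derivatives up to order ten are bounded by $Q$, then its gradient is $O(Q\eta^{0.9})$.
\item[(ii)] Let $S$ be a trigonometric polynomial of total degree $\Lambda$ that is bounded by $Q$ on $\mathbb R^4$ and by $Q\eta$ on the real ball of radius $\delta$ about $x$. Then $|S(x+\ii v)|\le Q\eta^{1/2}e^{\Lambda\delta}$ for real $v$ with $|v|\le\delta$.
\item[(iii)] Let $J$ be a union of $m$ disjoint closed intervals, with $J$ and $-J$ disjoint modulo $2\pi$. Let $\Psi$ be real and bounded by $Q$ on $J$, and holomorphic and bounded by $Q'\ge1/\delta$ within distance $\delta$ of $J$. Then there is a cosine polynomial of degree $O(\delta^{-1}\log Q')$, with coefficients $O(Q)$, whose value and derivative are within $1$ of those of $\Psi$ at all points of $J$ at distance at least $\delta$ from the endpoints.
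\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the Landau--Kolmogorov inequality. For (ii), the function $z\mapsto e^{\ii\Lambda\delta z}S(x+zv)$ is bounded and holomorphic in the upper half-plane, and $[-1,1]$ has harmonic measure $\frac12$ at $z=\ii$.

For (iii) we use a Gaussian-damped sinc kernel~\cite{schmeisser}. Extend $\Psi|_J$ evenly and periodically, by zero elsewhere, and convolve it with $e^{-\Lambda t^2/\delta}\sin(\Lambda t)/(\pi t)$. This multiplies the $h$th Fourier coefficient by a number in $[0,1]$, which for $h\ge\Lambda$ is at most $e^{-\delta(h-\Lambda)^2/4\Lambda}$. Truncate at degree $2\Lambda$. In the convolution integral, the range $|t|>\delta/2$ is damped by $e^{-\Lambda\delta/4}$. On $|t|\le\delta/2$, split the sine into $e^{\pm\ii\Lambda t}$ and deform the two contours to the upper and lower halves of the boundary of the square with corners $(\pm1\pm\ii)\delta/2$. The residue reproduces $\Psi$, and the remaining integrands are again damped by $e^{-\Lambda\delta/4}$. The same argument applies to $\Psi'$, since the jumps at the endpoints are damped as well. It suffices to take $\Lambda$ to be a large multiple of $\delta^{-1}\log Q'$.
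\end{proof}

Fix closed intervals $J_i'$ with $I_i\subset\operatorname{int}J_i'$ and $J_i'\subset\operatorname{int}J_i$. The next proof is a rapidly convergent iteration on shrinking complex domains, of the kind familiar from Ref.~\cite{moser}.

\begin{lemma}\label{lem:round}
Let $N$ be any sufficiently large fixed power of $K$. In time polynomial in $K$ we can construct a graph $G$ such that $F_G/N\to F_*$ in $C^2$ as $K\to\infty$, and $|V_{F_G}-NV_{F_*}|\le2^{-K}$ on every $J_i'$ for large $K$.
\end{lemma}

\begin{proof}
Let $\tilde F$ be the truncation of $F_*$ to weights $h\le K^3$. The truncation error is $2^{-\Omega(K^{3/2})}$ in $C^2$, so it is enough to match $NV_{\tilde F}$. Start with $\lfloor N\mu_0\rfloor$ four-cycles and $\lfloor N\mu_h\rfloor$ disjoint edges of each weight $h\le K^3$. We will add further components in stages. Let $F$ be the current objective, and put
\begin{equation}
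E=F-N\tilde F,\qquad \Delta=V_F-NV_{\tilde F}.
\end{equation}
Initially $E$ and $\Delta$ are $O(K^6)$.

Let $n_0=\lceil A\log K\rceil$ for a constant $A$, and let $Q=\lceil K^7(\min_i\tau_i)^{-n_0}\rceil$. The polynomials $\poly$ and the implied constants below depend on neither $A$ nor $N$. Once they are determined, we choose $A$ so that each $\poly$ is at most $2^{n_0/10}$. We then choose $N$ much larger than $Q\,\poly$.

Each stage begins with an integer $n\ge n_0$ and a width $\delta\ge1/\poly$ for which the following hold.
\begin{enumerate}
\item[(a)] $|E|\le Q\,\poly$ within complex distance $\delta$ of the tubes.
\item[(b)] $|\Delta|\le Q(2^{1/2}\tau_i)^n$ on a working interval between $J_i'$ and $J_i$, for every $i$.
\end{enumerate}
Initially they hold with $n=n_0$ and the intervals $J_i$. We choose the initial $1/\delta$ to be a polynomial larger than $K^3$ and than the polynomial in Lemma~\ref{lem:gadget}. We perform stages as long as $n\le K$.

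\emph{Analyticity.} By (a) and Cauchy's estimates, for $0\le t\le1$ the function $\tilde F+tE/N$ has derivatives up to order three bounded by a constant within distance $\delta/2$ of the tubes. Its Hessian in $y$ is uniformly positive definite on the tubes. By the holomorphic implicit function theorem, its minimizing curve extends to a complex neighborhood of $J_i$ of width $\Omega(\delta)$, and stays within $\delta/2$ of the tube. The identity
\begin{equation}
\Delta(c)=\int_0^1E\bigl(c,y_{N\tilde F+tE}(c)\bigr)\,\mathrm dt
\end{equation}
shows that $\Delta$ is holomorphic and bounded by $Q\,\poly$ there.

\emph{The correction.} Near $J_i$, define
\begin{equation}\label{eq:Psi}
\Psi(c)=-\frac1{\psi(c)\vartheta(c)^n}\int_{c_i}^c\frac{\Delta(t)}{(\kappa\nu^n)(t,y_F(t))}\,\mathrm dt .
\end{equation}
This function is $O(Q2^{0.6n})$ on the working intervals and $2^{O(n)}$ in their complex neighborhoods. Apply Lemma~\ref{lem:analysis}(iii), round the coefficients to integers, and shorten the working intervals by $\delta$ at each end. We obtain
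$\Theta(c)=\sum_{h=0}^{\Lambda}t_h\cos hc$
with $\Lambda=O(n/\delta)$ and integers $t_h=O(Q2^{0.6n})$, such that $\Theta-\Psi$ has $C^1$ norm at most $\poly$ on the working intervals.

Write $|t_h|$ as a sum of at most $Q+n$ powers of two, each at most $2^n$. Setting $n-j$ variables to zero gives a counting system with $2^j$ solutions. Lemma~\ref{lem:gadget} therefore yields a disjoint union of $Q\,\poly$ graphs, each of weight $\poly$, whose objective on $U_i$ is
\begin{equation}
S=\kappa\nu^n\,\partial_c\bigl[\psi\vartheta^n\Theta\bigr]+O(Q\,\poly\,\tau_i^{3n}).
\end{equation}
We add these graphs. On $U_i$ we have $|S|\le Q\,\poly\,(2^{0.7}\tau_i)^n$, and on all of $\mathbb R^4$ the derivatives of $S$ up to order ten are at most $Q\,\poly$.

\emph{Restoring the invariants.} The degree of $S$ is $O(n/\delta)$, and $2^{0.7}\tau_i<2^{-5}$. By Lemma~\ref{lem:analysis}(ii), $|S|\le Q\,\poly$ within complex distance $\delta/C_2$ of the tubes, for a constant $C_2>1$. So (a) holds again with this smaller width.

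By Lemma~\ref{lem:analysis}(i), $|\nabla S|^2/N\le Q\,\poly\,\tau_i^n$ on $U_i$. Equation~\eqref{eq:Psi} says that $\kappa\nu^n\partial_c[\psi\vartheta^n\Psi]=-\Delta$ along the minimizing curve. By Eq.~\eqref{eq:pert}, the new value of $\Delta$ is therefore
\begin{equation}
\kappa\nu^n\,\partial_c\bigl[\psi\vartheta^n(\Theta-\Psi)\bigr]+O(Q\,\poly\,\tau_i^n),
\end{equation}
which is at most $Q\,\poly\,(2^{0.1}\tau_i)^n\le Q(2^{0.2}\tau_i)^n$ in absolute value. Fix $\epsilon_1>0$ with $\tau_i^{\epsilon_1}\ge2^{-0.3}$ for all $i$. Then (b) holds with $n$ replaced by $\lfloor(1+\epsilon_1)n\rfloor$.

\emph{Termination and cost.} After $O(\log K)$ stages we have $n>K$, and then $|\Delta|\le Q2^{-5K}$. The width shrinks by a constant factor at each stage, so it stays above $1/\poly$. The working intervals shrink by $o(1)$ in total, so they still contain the $J_i'$. The $C^2$ norm of $E$ on $\mathbb R^4$ is at most $Q\,\poly=o(N)$.

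Only the coefficients $t_h$ need to be computed. Every count used here is known, so Lemma~\ref{lem:gadget} lets us evaluate $F$ on the tubes to within $2^{-\Omega(K^2)}$. Strongly convex minimization in three variables then gives $y_F$ and $\Delta$ to the $O(K)$ bits required. The integrands in Eq.~\eqref{eq:Psi} and in the Fourier coefficients of $\Psi$ are holomorphic and bounded by $2^{O(K)}$ in neighborhoods of width $1/\poly$. They can be integrated in polynomial time by piecewise polynomial interpolation.
\end{proof}

We can now tilt the valleys.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider two counting systems with $M_+\neq M_-$ solutions. Deciding which count is larger is $\PP$-hard. Indeed, a circuit with $t\ge1$ inputs accepts a strict majority of them exactly when twice its number of accepted inputs exceeds the odd number $2^t+1$. By adding variables set to zero, we may assume that both systems have the same large number $n$ of variables.

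Choose $K=O(n)$ with $K\ge n$ and $2^{-K}\le\tau_i^{3n}$ for all $i$. Apply Lemma~\ref{lem:gadget} with $h=0$ to the two systems, with signs $+$ and $-$, and let $S$ be the sum of the two objectives. Let $F$ be the objective given by Lemma~\ref{lem:round}, with $N$ so large that $\|S\|_{C^2}=o(N)$. Our instance is the disjoint union of these three graphs, and its objective is $F+S$. It is constructed in polynomial time and has polynomial total weight.

Since $(F+S)/N\to F_*$ in $C^2$, Proposition~\ref{prop:valley} shows that every local minimizer of $F+S$ lies, up to $x\mapsto-x$, in one of the tubes with $c\in J_i'$. Define
\begin{equation}
\Phi(c)=\bigl(\kappa\nu^n\,\partial_c[\psi\vartheta^n]\bigr)(c,y_F(c)).
\end{equation}
On $U_i$ we have $|S|\le\poly\,(2^{1.1}\tau_i)^n\le\poly\,\tau_i^{0.8n}$. Hence $|\nabla S|^2\le\poly\,\tau_i^{1.44n}$ by Lemma~\ref{lem:analysis}(i). Equation~\eqref{eq:pert} and Lemmas~\ref{lem:gadget} and~\ref{lem:round} give, on $J_i'$,
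\begin{equation}
V_{F+S}=NV_{F_*}+(M_+-M_-)\Phi+O(\poly\,\tau_i^{1.44n}).
\end{equation}
The remainder has polynomially bounded derivatives up to order ten, because the other three terms do. A second application of Lemma~\ref{lem:analysis}(i) yields
\begin{equation}\label{eq:slope}
V_{F+S}'=NV_{F_*}'+(M_+-M_-)\Phi'+O(\poly\,\tau_i^{1.29n}).
\end{equation}
On the other hand, differentiating along the curve gives
\begin{equation}
\Phi'=\kappa\psi(\nu\vartheta)^n\Bigl[n^2(\log\vartheta)'\,\frac{\mathrm d}{\mathrm dc}\log(\nu\vartheta)(c,y_F(c))+O(n)\Bigr].
\end{equation}
The curve $y_F$ converges to $y_{F_*}$ in $C^1$. By Eq.~\eqref{eq:L}, for large $n$ the derivative $\Phi'$ has the fixed sign $\varsigma_i=\operatorname{sgn}(\kappa\psi)(x_i)$ on $J_i'$, and $|\Phi'|\ge(2^{-0.1}\tau_i)^n\ge\tau_i^{1.02n}$. Since $|M_+-M_-|\ge1$, the second term of Eq.~\eqref{eq:slope} dominates the remainder.

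Combining this with Eq.~\eqref{eq:walls} gives the required dichotomy. If $\varsigma_i(M_+-M_-)>0$, then $V_{F+S}'>0$ on $I_i$ and to its right, so every local minimizer in the $i$th tube lies to the left of $I_i$. If $\varsigma_i(M_+-M_-)<0$, every such minimizer lies to the right of $I_i$.

The intervals and signs are fixed independently of the input. Let $10\varepsilon_0$ be smaller than the length of every $I_i$ and than the distance, modulo $2\pi$, between any two of the intervals $\pm J_i$. An approximation within $2\varepsilon_0$ to the coordinate $c=2\gamma_2$ of any local minimizer identifies its tube and its side of the valley. This determines the sign of $M_+-M_-$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For fixed $p$, the objective has polynomially many Fourier coefficients. Expand the circuit in the computational basis, and write each mixer matrix element in terms of $e^{\pm\ii\beta_j}$. Each coefficient is then a known power of two times a signed count of efficiently recognizable paths, so a $\#\mathsf P$ oracle computes it exactly. For $p=1$, set $\gamma_2=\beta_2=0$ in the path sum above. Only nine terms per edge can survive, and they can be expanded directly.

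It remains to minimize an explicit rational polynomial over a product of $2p$ circles. In fixed dimension, real algebraic methods find a minimizer to any requested number of bits in polynomial time~\cite{basu}.
\end{proof}

\section{Concluding remarks}

For MaxCut with polynomially bounded positive integer weights, the complexity of locating optimal QAOA angles jumps from polynomial time at level one to that of exact counting at level two. Accepting a local optimum, and a small constant error in its position, does not help. Local training can therefore be hard for a standard variational algorithm with only four parameters.

The scope of the result should be kept in mind. We have not estimated $\varepsilon_0$, and the proof makes it small. The objective varies by an exponentially small amount along each valley, and a quantum computer can still find angles whose value is within any inverse polynomial of the optimum. Unbounded degree is essential: at a fixed level and bounded degree, light cones have constant size, and the Fourier coefficients can be computed in polynomial time.

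Two cases remain open. Our proof uses edge weights to shape the valleys, so it does not cover simple unweighted graphs. It also does not cover levels $p\ge3$. Hardness of local optimization is not inherited by adding layers, since a padded minimizer generally becomes a saddle~\cite{sack}, and the main missing ingredient is an analogue of Lemma~\ref{lem:morse} at those levels.

\section*{Data Availability}
This work is theoretical and uses no data.

\end{document}
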